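# Null-Space Learning From Compressed Snapshots: An Asymptotically Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*—A rank-one measurement of a covariance matrix is an expected energy, which a receiver must estimate from snapshots. We study how fast the null space can be learned when snapshots are counted. The covariance matrix has dimension $N$ and known exact rank $K$. Each independent complex Gaussian snapshot is observed, without additive noise, through $m\le K$ adaptively chosen linear combinations. The case $m=1$ amounts to one energy reading per snapshot. We give a method whose subspace error decays exponentially in the number of snapshots, and we prove a strong converse for all adaptive schemes when $K\ge m+2$. The two bounds meet as $m/K\to0$ and $K/N\to0$, where the optimal error exponent is $(1+o(1))\,m^2/(4NK^2)$. For $m<K$, no nonadaptive design has a positive exponent.**

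***Index Terms*—Covariance sketching, rank-one measurements, null-space learning, adaptive sensing, strong converse.**

## I. Introduction

Many sensing systems observe a high-dimensional random signal through a few scalar outputs. An antenna array with one radio-frequency chain, for example, reports the energy received along one beam at a time. The mean of this energy is a rank-one measurement $a^HRa$ of the covariance matrix $R$. When $R$ has low rank, its null space consists of the beams that reject the signal completely.

Earlier work falls into two groups. The first treats the values $a^HRa$ as given, exactly or up to an additive error. Convex programs then recover $R$ from $O(NK)$ values [2], [3]. Wang *et al.* [1] recover the null space first and obtain an analytical solution from $(N-K)(2K+1)+K^2$ exact values. Iterative null-space learning from energy feedback is studied in [4].

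The second group counts snapshots. With $m$ random projections of each of $T$ snapshots, the estimator of [5] has a relative error bound whose leading term is $\sqrt{NK^2/(m^2T)}$, up to logarithms. The adaptive trackers of [6], [7] take at least $K+1$ projections per snapshot, with $K=1$ in [7]. Adaptive rank-one queries also appear in bandit principal component analysis [8], where the objective is regret.

This paper concerns adaptive sensing with $m\le K$, where the compressed snapshot generically has a nonsingular covariance matrix. The fluctuation of an energy reading is proportional to its mean, so readings become more accurate as the beam approaches the null space. Exponential convergence under such multiplicative noise is known for idealized evolution strategies that seek one minimizer [9]. To our knowledge, the optimal rate for learning a null space was not known, even in order of magnitude.

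We show that, for exactly low-rank Gaussian snapshots and $m\ll K\ll N$, the number of snapshots needed to reach a subspace error $\epsilon\to0$ is

$$(4+o(1))\,\frac{NK^2}{m^2}\,\ln\frac1\epsilon .$$

In this regime every further 10 dB of null depth costs about $4.6NK^2/m^2$ snapshots, whatever the nonzero eigenvalues are. Doubling the number of channels divides this cost by four.

Our method follows the null-space-first plan of [1]. Its basic update is related to space dilation [10] and to covariance adaptation in evolution strategies [11]. The converse uses subadditivity of entropy [12] and the device of conditioning on success [13]. Its new ingredient is a symmetry argument. The factor $X$ in $R=XX^H$ is defined only up to a unitary matrix, so no scheme can favor one of its columns.

## II. Problem Formulation

Let $R\in\mathbb C^{N\times N}$ be positive semidefinite with known rank $K<N$. Denote its column space by $\mathcal U$ and its smallest nonzero eigenvalue by $\lambda_K$. The snapshots $x_t\sim\mathcal{CN}(0,R)$ are independent. At time $t$ the receiver observes

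$$z_t=W_t^Hx_t ,\tag{1}$$

where $W_t\in\mathbb C^{N\times m}$ has rank $m$ and may depend on past observations and on a random seed. The receiver may use fewer channels by discarding outputs. For $m=1$ the phase of $z_t$ carries no information, so (1) is equivalent to the energy reading $|z_t|^2$.

A *scheme* specifies, for each $T$, a rule for choosing $W_1,\dots,W_T$ and a $K$-dimensional estimate $\hat{\mathcal U}$. With $\Pi$ denoting an orthogonal projector, its error is

$$d=\|\Pi_{\hat{\mathcal U}}-\Pi_{\mathcal U}\|_2 .$$

This is the sine of the largest principal angle, both between the column spaces and between the null spaces. An exponent $\gamma$ is *achievable* if some scheme satisfies $\mathbb P(d\le e^{-\gamma T})\to1$ as $T\to\infty$ for every rank-$K$ matrix $R$. Let $\gamma^\star$ be the supremum of the achievable exponents.

Throughout, $c$ and $C$ are positive absolute constants, and

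$$\delta=\frac mK+\sqrt{\frac KN}.$$

"Almost every $R$" means $R=XX^H$ for Lebesgue-almost every $X\in\mathbb C^{N\times K}$.

**Theorem 1.** *Let $1\le m\le K<N$.*

*(a) The optimal exponent satisfies*

$$\gamma^\star\ge \frac{c\,m^2}{NK^2}\qquad\text{and}\qquad \gamma^\star\ge(1-C\delta)\frac{m^2}{4NK^2}.\tag{2}$$

*(b) If $K\ge m+2$, then*

$$\gamma^\star\le\frac{m^2}{4(N-K)(K-m)(K-m-1)}.\tag{3}$$

*Moreover, for any scheme and any $\gamma$ above this bound, $\mathbb P(d\le e^{-\gamma T})\to0$ for almost every $R$.*

*Consequently, as $\delta\to0$,*

$$\gamma^\star=(1+O(\delta))\,\frac{m^2}{4NK^2}.$$

The theorem also gives $\gamma^\star=\Theta(m^2/(NK^2))$ whenever $m\le K/2$ and $3\le K\le N/2$.

## III. Proposed Method

The method maintains a set of beams. It repeatedly mixes them at random and shrinks the directions in which it has just observed energy. Directions that remain long must lie close to the null space.

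### A. Recovering $\mathrm{null}(R)$

Let $A\in\mathbb C^{N\times n}$ have full column rank, with $n>K$, and put $\tau=\operatorname{tr}(A^HRA)$. One *step with gain $f$* consists of four operations.

1. **Calibrate.** Read $s=\lceil K/m\rceil+8$ snapshots, each along a beam $Ag$ with a fresh $g\sim\mathcal{CN}(0,I_n)$. Let $\hat\tau$ be the average energy. Halt if $\hat\tau=0$.
2. **Rotate.** Draw a Haar unitary $O\in\mathbb C^{n\times n}$. Split its columns into blocks $O_i$ of width $m$, the last possibly narrower.
3. **Read.** For each block, observe $z_i=(AO_i)^Hx$ on a fresh snapshot $x$.
4. **Rescale.** Replace $A$ by the matrix $A_+$ with blocks

$$AO_i\Big(I+\frac{fn}{\hat\tau}z_iz_i^H\Big)^{-1/2}.\tag{4}$$

A step uses at most $(n+11K)/m\le12n/m$ snapshots. It preserves $\operatorname{col}(A)$ and satisfies $A_+A_+^H\preceq AA^H$. For $m=1$ it uses only energies.

We measure progress by two scale-invariant potentials,

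$$\Phi=\ln\tau-\frac1n\ln\det(A^HA),\qquad \Psi=\ln\tau+\ln\operatorname{tr}\big(\Pi_0(AA^H)^{-1}\big).$$

Here $\Pi_0=I-\Pi_{\mathcal U}$, and $\Psi$ is defined only for $n=N$. We write $\Delta$ for the change in one step.

**Proposition 1.** *There are positive absolute constants $c_1,c_2,C_1$ such that the following hold for $m\le K<n$ and every $A$ with $\tau>0$.*

*(a) If $f=1/K$ and $C_1(m/K+K/n)\le1$, then*

$$\mathbb E\,\Delta\Phi\le-\frac{m}{2K^2}\Big(1-C_1\Big(\frac mK+\frac Kn\Big)\Big).$$

*(b) If $n=N$ and $f=c_1/K$, then $\mathbb E\,\Delta\Psi\le-c_2m/K^2$.*

*(c) In both cases, each logarithm appearing in the potentials changes by at most $Y$ in absolute value, where $\mathbb EY^2\le200N^2$.*

*Proof:* See the Appendix. □

The potential $\Psi$ controls the error directly. Let $p_1\le\dots\le p_N$ be the eigenvalues of $AA^H$, and let $\hat{\mathcal U}$ be spanned by the first $K$ eigenvectors. Then

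$$\tau\ge\lambda_K(p_1+\dots+p_K)\ge\lambda_Kp_K,\qquad (AA^H)^{-1}\succeq\Pi_{\hat{\mathcal U}}/p_K .$$

It follows that

$$d^2\le\operatorname{tr}(\Pi_0\Pi_{\hat{\mathcal U}})\le e^{\Psi}/\lambda_K .\tag{5}$$

The potential $\Phi$ decreases at the rate needed for the sharp constant, but it controls only a volume. Some null directions could therefore be learned much more accurately than necessary, at the expense of others. We prevent this by retiring each direction once it is accurate enough. For $C_1\delta\le1/2$, set

$$n_0=\lceil\sqrt{NK}\rceil,\qquad \beta=\frac{m}{2K^2}(1-C_1\delta).$$

> **Algorithm 1: Null-space learning to depth $L>0$**
>
> **Stage 1.** Start from $A=I_N$. While $A$ has $n>n_0$ columns:
>
> 1. Perform a step with gain $1/K$.
> 2. Multiply $A$ by a scalar so that $\det(A^HA)$ is $e^{n\beta}$ times its value before the step.
> 3. Make the columns of $A$ orthogonal by a unitary multiplication on the right.
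> 4. While $n>n_0$ and some column has squared length above $e^L$, delete that column and store its direction.
>
> **Stage 2.** Let $Q\in\mathbb C^{N\times n_0}$ be an orthonormal basis of $\operatorname{col}(A)$. Starting from $I_{n_0}$, perform $\lceil2K^2L/(c_2m)\rceil$ steps with gain $c_1/K$ on the reduced snapshots $Q^Hx_t$.
>
> **Output.** The image under $Q$ of the estimate used in (5).

### B. Recovering $R$

As in [1], only a $K\times K$ matrix remains to be found. Let $\hat U$ be an orthonormal basis of $\hat{\mathcal U}$. Read $T'$ further energies $y_t=|g_t^H\hat U^Hx_t|^2$ with independent $g_t\sim\mathcal{CN}(0,I_K)$, and set

$$\hat R=\hat U\Big(\frac1{T'}\sum_t y_t(g_tg_t^H-I)\Big)\hat U^H .$$

Each summand has mean $\hat U^HR\hat U$. By Cauchy–Schwarz, its mean squared Frobenius norm is at most $CK^2(\operatorname{tr}R)^2$. Hence

$$\mathbb E\big[\|\hat R-R\|_F\mid\hat U\big]\le2d\,\|R\|_F+\frac{CK\operatorname{tr}R}{\sqrt{T'}} .$$

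The ambient dimension enters only through the exponentially small error $d$.

## IV. Sample and Computational Complexity Analysis

### A. Achievability

We prove Theorem 1(a). All limits are taken with $N,K,m,R$ fixed.

*The first bound.* Perform $J$ steps with gain $c_1/K$, starting from $A=I_N$. By Proposition 1(b) and (c),

$$\Psi\le\ln(N\operatorname{tr}R)-\frac{c_2mJ}{K^2}+M_J,\tag{6}$$

where $M_J$ is a martingale with $\mathbb EM_J^2\le800N^2J$. These steps use at most $12NJ/m$ snapshots. Chebyshev's inequality and (5) show that every exponent below $c_2m^2/(24NK^2)$ is achievable.

*The second bound.* We may assume $C_1\delta\le1/2$, since otherwise the claim is vacuous for $C\ge2C_1$. Run Algorithm 1, and let $n_j$ be the number of columns in step $j$ of Stage 1.

A step followed by the scalar normalization changes $\ln\tau$ by $\Delta\Phi+\beta$. This has nonpositive conditional mean by Proposition 1(a). Deleting a column cannot increase $\tau$.

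Put $J=\lceil2NL/\beta\rceil$. We apply Kolmogorov's maximal inequality to the martingale part of $\ln\tau$, and Markov's inequality with a union bound to the variables $Y_j^2$. With probability $1-O(L^{-1/2})$,

$$\ln\tau\le L^{3/4}\quad\text{and}\quad Y_j\le L^{3/4}\tag{7}$$

throughout the first $J$ steps, or until the stage stops. We work on this event.

Consider the quantity

$$V=\ln\det(A^HA)+\sum_{\text{deleted columns }a}\ln\|a\|^2 .$$

It starts at zero, increases by $n_j\beta$ in step $j$, and is unchanged by deletions. Before each step, all squared singular values of $A$ are at most $e^L$. The step does not increase them, and the normalization multiplies them by at most $e^{\beta+Y_j}$. Since $V$ is a sum of $N$ logarithms of squared singular values,

$$\beta\sum_jn_j=V\le N(L+\beta+L^{3/4}).$$

For large $L$, Stage 1 therefore stops before step $J$. The number of snapshots it uses is at most

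$$\Big(1+\frac{11K}{n_0}\Big)\frac1m\sum_jn_j\le(1+C\delta+o(1))\frac{2NK^2L}{m^2}.\tag{8}$$

By (7), each stored unit vector $v$ satisfies $v^HRv\le e^{-L+L^{3/4}}$. The stored vectors form an orthonormal basis of $\operatorname{col}(Q)^\perp$, so

$$\|(I-QQ^H)\Pi_{\mathcal U}\|_2^2\le Ne^{-L+L^{3/4}}/\lambda_K .\tag{9}$$

For large $L$, the matrix $R'=Q^HRQ$ thus has rank $K$, trace at most $\operatorname{tr}R$, and smallest nonzero eigenvalue at least $\lambda_K/2$. In particular, Stage 1 has not halted with $\tau=0$.

Now apply (5) and (6) to $R'$. With probability tending to one, Stage 2 finds $\operatorname{col}(R')$ to within $e^{-L/2}$. It uses at most $Cn_0K^2L/m^2\le C\delta NK^2L/m^2$ snapshots. By (9), the subspace $Q\operatorname{col}(R')=QQ^H\mathcal U$ lies within $e^{-L/2+o(L)}$ of $\mathcal U$.

Altogether, Algorithm 1 attains $d\le e^{-L/2+o(L)}$ with at most $(1+C\delta)2NK^2L/m^2$ snapshots, with probability tending to one. Choose $L$ so that this count equals $T$, and stop with an arbitrary output if the budget is exhausted. This proves (2). □

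### B. Strong Converse

The converse follows from an inequality that holds for every $T$ and every accuracy.

**Proposition 2.** *Let $h=K-m\ge2$ and*

$$\kappa=m\ln\frac h{h-1}-\sum_{j=h}^{K-1}\frac1j .$$

*Let $R=XX^H$, where $X\in\mathbb C^{N\times K}$ has independent $\mathcal{CN}(0,1)$ entries. Every adaptive scheme satisfies, for $0<\epsilon<1$,*

$$\mathbb P(d\le\epsilon)\le\epsilon^{2(N-K)}e^{\kappa T}.\tag{10}$$

*Proof:* By conditioning on the seed, we may assume that the scheme is deterministic. Write $\xi_k$ for the $k$th column of $X$, $\nu$ for its law, and $X_{-k}$ for the remaining columns. Put $Z=(z_1,\dots,z_T)$ and

$$G_t=W_t^HXX^HW_t,\qquad G_{t,k}=W_t^HX_{-k}X_{-k}^HW_t .$$

For each fixed past, these matrices are invertible for almost every $X$. Let $\varphi(\cdot\,;G)$ be the $\mathcal{CN}(0,G)$ density. By induction on $t$, the law of $(X,Z)$ is

$$P=\nu^{\otimes K}(dX)\prod_t\varphi(z_t;G_t)\,dZ .$$

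With $\theta=h/(h-1)$, define the comparison laws

$$P_k=\nu^{\otimes K}(dX)\prod_t\varphi(z_t;\theta G_{t,k})\,dZ .$$

Under $P_k$, the column $\xi_k$ is independent of $(X_{-k},Z)$.

Let $p=P(d\le\epsilon)$, which we may assume is positive. Let $\tilde P$ be $P$ conditioned on $\{d\le\epsilon\}$, with expectation $\tilde{\mathbb E}$. We write $D(\cdot\|\cdot)$ for relative entropy.

*Step 1: Success requires information.* Put $r=\min(K,N-K)$. The squared sines of the $r$ nontrivial principal angles between $\operatorname{col}(X)$ and a fixed $K$-dimensional subspace have the Jacobi density [14], proportional to

$$\prod_i u_i^{N-2r}\prod_{i<j}(u_i-u_j)^2\quad\text{on }[0,1]^r .$$

By homogeneity, a ball of radius $\epsilon$ has probability $\epsilon^{2K(N-K)}$. Under $\tilde P_{X|Z}$, the subspace $\operatorname{col}(X)$ lies in such a ball. Hence

$$\tilde{\mathbb E}\,D(\tilde P_{X|Z}\|\nu^{\otimes K})\ge2K(N-K)\ln(1/\epsilon).\tag{11}$$

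*Step 2: Reduction to one column.* Subadditivity of entropy [12, Ch. 4] states that, for any law $\mu$ of $X$,

$$D(\mu\|\nu^{\otimes K})\le\sum_k\mathbb E_\mu D(\mu_{\xi_k|X_{-k}}\|\nu).$$

Apply this to $\tilde P_{X|Z}$ and then use the chain rule. We obtain

$$\tilde{\mathbb E}\,D(\tilde P_{X|Z}\|\nu^{\otimes K})\le\sum_k\tilde{\mathbb E}\,D(\tilde P_{\xi_k|X_{-k},Z}\|\nu)\le\sum_kD(\tilde P\|P_k).\tag{12}$$

*Step 3: Symmetry.* We have $D(\tilde P\|P_k)=\ln(1/p)+\sum_t\tilde{\mathbb E}\,\ell_t$, where

$$\ell_t=\ln\frac{\det(\theta G_{t,k})}{\det G_t}+z_t^H\big(\theta^{-1}G_{t,k}^{-1}-G_t^{-1}\big)z_t .$$

The prior, the likelihood and the event $\{d\le\epsilon\}$ are all invariant under $X\mapsto X\Omega$ for unitary $\Omega$. In computing $\tilde{\mathbb E}\,\ell_t$, we may therefore replace $X$ by $X\Omega$, with $\Omega$ Haar distributed and independent of $(X,Z)$. This leaves $G_t$ unchanged and gives

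$$G_{t,k}=G_t^{1/2}(I-vv^H)G_t^{1/2},\qquad v=G_t^{-1/2}W_t^HX\Omega e_k .$$

The matrix $G_t^{-1/2}W_t^HX$ has orthonormal rows. Given $(X,Z)$, the vector $v$ is thus distributed as the first $m$ coordinates of a uniform unit vector in $\mathbb C^K$, however $W_t$ was chosen. Its direction is uniform and $\|v\|^2\sim\mathrm{Beta}(m,h)$. Therefore

$$\mathbb E_\Omega\ln\det(I-vv^H)=-\sum_{j=h}^{K-1}\frac1j,$$

$$\mathbb E_\Omega(I-vv^H)^{-1}=\Big(1+\frac1m\,\mathbb E\frac{\|v\|^2}{1-\|v\|^2}\Big)I=\theta I .$$

The quadratic term in $\ell_t$ averages to zero. It is integrable because $\tilde{\mathbb E}\,z_t^HG_t^{-1}z_t\le m/p$. Hence $\tilde{\mathbb E}\,\ell_t=\kappa$, and (11) and (12) give

$$2K(N-K)\ln(1/\epsilon)\le K\big(\ln(1/p)+\kappa T\big).$$

This is (10). □

To deduce Theorem 1(b), use the inequalities

$$\ln\frac h{h-1}\le\frac1h+\frac1{2h(h-1)},\qquad \frac1{h+i}\ge\frac1h-\frac i{h^2}.$$

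They give $\kappa\le m^2/(2h(h-1))$. If $\gamma$ exceeds the bound in (3), then (10) with $\epsilon=e^{-\gamma T}$ is summable in $T$. By Tonelli's theorem, the conditional success probabilities given $X$ are summable for almost every $X$, and so they tend to zero. This completes the proof of Theorem 1. □

### C. The Roles of Adaptivity and Channel Count

The next result covers every design fixed in advance, including that of [1] with each measurement estimated by averaging.

**Proposition 3.** *If $m<K$, no nonadaptive scheme achieves a positive exponent.*

*Proof:* Use the prior of Proposition 2 and fix the seed. We may assume $W_t^HW_t=I$. For $T\ge2$, write

$$X=\sqrt{1-1/T}\,X'+X''/\sqrt T$$

with $X',X''$ independent standard complex Gaussian matrices. Let $G_t'$ be the analogue of $G_t$ for $X'$. Then

$$\mathbb E[G_t\mid X']=\Big(1-\frac1T\Big)G_t'+\frac KTI,\qquad \mathbb E\,G_t'^{-1}=\frac{I}{K-m}.$$

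Since $G_t$ and $G_t'$ have the same law, the mean divergence from $\mathcal{CN}(0,G_t)$ to $\mathcal{CN}(0,G_t')$ equals

$$\mathbb E\operatorname{tr}(G_t'^{-1}G_t)-m=\frac{m^2}{(K-m)T}.$$

The mutual information therefore satisfies

$$I(X;Z)\le I(X;X')+I(X;Z\mid X')\le NK\ln T+\frac{m^2}{K-m}.$$

Fano's inequality and the ball probability in Step 1 give

$$2K(N-K)\,\gamma T\;\mathbb P(d\le e^{-\gamma T})\le I(X;Z)+\ln2 .$$

The average success probability thus tends to zero for every $\gamma>0$. □

The restriction $m\le K$ in Theorem 1 is natural. With $K+1$ channels, the receiver can observe a whole $(K+1)$-dimensional block of the construction in [1]. Almost surely, $K$ snapshots reveal the null vector of that block. Hence $K(N-K)$ snapshots determine $\mathrm{null}(R)$ exactly.

### D. Computational Complexity

The rotation, the rescaling and the singular value decomposition cost $O(Nn^2)$ operations per step. A step uses at least $n/m$ snapshots, so the cost is $O(mN^2)$ per snapshot. The memory requirement is $O(N^2)$ numbers, and observations are discarded after each step.

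## V. Conclusion

For exactly low-rank Gaussian snapshots, adaptive sensing learns the null space exponentially fast, even from one energy reading per snapshot. When $m\ll K\ll N$, the optimal exponent is asymptotic to $m^2/(4NK^2)$. A simple method attains it for every rank-$K$ covariance matrix, and the converse holds for almost every such matrix.

The exact constant remains open when $K$ is fixed, when $K$ is proportional to $N$, or when $m$ is proportional to $K$. Our converse does not cover $K\in\{m,m+1\}$, and we have not treated an additive noise floor.

## Appendix: Proof of Proposition 1

Put $B=A^HRA/\tau$ and $\rho=\operatorname{tr}B^2$. Since $B$ has unit trace and rank at most $K$, we have $1/K\le\rho\le1$. Define

$$u=\tau/\hat\tau,\qquad \phi=fu,\qquad S_i=nO_i^HBO_i,\qquad w_i=\sqrt{n/\tau}\,z_i .$$

Given $O$, the vectors $w_i\sim\mathcal{CN}(0,S_i)$ are independent. The variable $u$ is independent of $O$ and of the $w_i$. By (4),

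$$\frac{\tau_+}{\tau}=1-\frac1n\sum_i\frac{\phi\,w_i^HS_iw_i}{1+\phi\|w_i\|^2},\qquad \Delta\ln\det(A^HA)=-\sum_i\ln(1+\phi\|w_i\|^2).\tag{13}$$

*Calibration.* The variable $1/u$ is the average of $s\ge8$ independent copies of $y=\zeta\,g^HBg$, where $\zeta$ is standard exponential and independent of $g$. The factor $g^HBg$ is a convex combination of standard exponentials. Jensen's inequality gives

$$\mathbb Ey=1,\qquad \mathbb Ey^4\le24^2,\qquad \mathbb Ey^{-1/2}\le\pi .$$

By the arithmetic–geometric mean inequality, $\mathbb Eu^4\le(\mathbb Ey^{-4/s})^s\le\pi^8$. We also have $\mathbb E(1/u-1)^4\le C/s^2$ and

$$u^2=1-2(1/u-1)+(1/u-1)^2(u^2+2u).$$

Jensen's inequality and Cauchy–Schwarz now yield

$$\mathbb Eu\ge1,\qquad \mathbb Eu^2\le\min\{100,\;1+Cm/K\},\qquad \mathbb Eu^3\le C.\tag{14}$$

*Moments of one block.* Consider a block of width $k\le m$, and drop its index. For a partition $\lambda$ with at most $n$ parts, the Schur polynomial $s_\lambda$ satisfies the unitary integration formula [14]

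$$\mathbb E\,s_\lambda(S)=n^{|\lambda|}s_\lambda(B)\prod_{(i,j)\in\lambda}\frac{k+j-i}{n+j-i}.\tag{15}$$

The Gaussian moments that we need are

$$\mathbb E[\|w\|^{2j}\mid S]=j!\,s_{(j)}(S),$$

$$\mathbb E[w^HSw\mid S]=\operatorname{tr}S^2=s_{(2)}(S)-s_{(1,1)}(S),$$

$$\mathbb E[\|w\|^2w^HSw\mid S]=\operatorname{tr}S\operatorname{tr}S^2+\operatorname{tr}S^3=2s_{(3)}(S)-s_{(2,1)}(S).$$

With $\rho_3=\operatorname{tr}B^3\le\rho$, the values at $B$ are

$$s_{(2)}=\frac{1+\rho}2,\quad s_{(1,1)}=\frac{1-\rho}2,\quad s_{(3)}=\frac{1+3\rho+2\rho_3}6,\quad s_{(2,1)}=\frac{1-\rho_3}3 .$$

Let $\eta_k=(kn-1)/(n^2-1)$. Substituting in (15), and using $\rho\ge1/n$, gives

$$\mathbb E\|w\|^2=k,\qquad \mathbb E\|w\|^4\ge k(k+1),\qquad \mathbb E\|w\|^6\le36km^2,\tag{16}$$

$$\mathbb E\,w^HSw=\mathbb E\operatorname{tr}S^2=k\big(1+\eta_k(n\rho-1)\big).\tag{17}$$

Since $n^2/((n+1)(n+2))\le1\le n^2/(n^2-1)$, we also obtain

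$$\begin{aligned}\mathbb E\,\|w\|^2w^HSw&\le2k(k+1)(k+2)s_{(3)}(B)-k(k^2-1)s_{(2,1)}(B)\\&=k(k+1)\big(1+(k+2)\rho+(k+1)\rho_3\big)\\&\le k(k+1)(1+5m\rho).\end{aligned}\tag{18}$$

*Summing over blocks.* Let $k_i$ be the block widths, and put

$$\bar m=\frac1n\sum_ik_i^2,\qquad \eta=\frac1n\sum_ik_i\eta_{k_i}=\frac{\bar mn-1}{n^2-1}.$$

Then $\max\{m/2,\;m(1-m/n)\}\le\bar m\le m$ and $\eta\ge\bar m/(n+1)$. Define

$$a=\eta(n\rho-1),\qquad b=(\bar m+1)(1+5m\rho).$$

Using $(n\rho-1)/(n+1)\ge\rho-2/n$ and $1/K\le\rho\le1$, we find

$$a\ge\max\{0,\;m\rho(1-3K/n)\},\qquad b\le\min\{12m^2,\;12mK\rho\}.\tag{19}$$

The inequality $1/(1+x)\ge1-x$, together with (13), (17) and (18), gives

$$\mathbb E[\tau_+/\tau\mid u]\le1-\phi-\phi a+\phi^2b.\tag{20}$$

*Proof of (a).* For $x>0$,

$$\ln x\le(1+\phi)x-1-\ln(1+\phi)\le(1+\phi)x-1-\phi+\phi^2/2 .$$

Combining this with (20) yields

$$\mathbb E[\Delta\ln\tau\mid u]\le-\phi-\phi^2/2-\phi a+(\phi^2+\phi^3)b .$$

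Next, (13), (16) and $\ln(1+x)\le x-x^2/2+x^3/3$ give

$$-\frac1n\,\mathbb E[\Delta\ln\det(A^HA)\mid u]\le\phi-\frac{\bar m+1}2\phi^2+12m^2\phi^3 .$$

Adding the two bounds, we obtain

$$\mathbb E[\Delta\Phi\mid u]\le-\phi a+\frac m2\phi^2+10m^2\rho\,\phi^2+24m^2\phi^3 .$$

Set $\phi=u/K$ and use (14) and (19). Then

$$\mathbb E\,\Delta\Phi\le-\frac{m\rho}K\Big(1-\frac{3K}n-\frac{Cm}K\Big)+\frac m{2K^2}\Big(1+\frac{Cm}K\Big).$$

For $C_1$ large enough, the hypothesis makes the first bracket nonnegative. The claim follows from $\rho\ge1/K$.

*Proof of (b).* Let $F$ be the matrix $A^{-1}\Pi_0A^{-H}$, normalized to unit trace. Since $R\Pi_0=0$, we have $BF=0$. By (4), the step multiplies $\operatorname{tr}(\Pi_0(AA^H)^{-1})$ by

$$1+\phi\sum_iw_i^HO_i^HFO_iw_i .\tag{21}$$

In homogeneous form, (17) states that every positive semidefinite $H$ satisfies

$$n^2\,\mathbb E\operatorname{tr}\big((O_i^HHO_i)^2\big)=k_i\big((1-\eta_{k_i})(\operatorname{tr}H)^2+n\eta_{k_i}\operatorname{tr}H^2\big).$$

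Applying this to $B+F$, $B$ and $F$ gives

$$n^2\,\mathbb E\operatorname{tr}(O_i^HBO_i\,O_i^HFO_i)=k_i(1-\eta_{k_i}).$$

The conditional mean of (21) given $u$ is therefore $1+\phi(1-\eta)$. With (19), (20) and $\ln x\le x-1$, we get

$$\mathbb E[\Delta\Psi\mid u]\le-\phi\,\eta n\rho+\phi^2b\le m\rho\big(-\phi/3+12K\phi^2\big),$$

where we used $\eta n\ge m/3$. Take $c_1=1/7200$. By (14),

$$\mathbb E\,\Delta\Psi\le-\frac{m\rho f}6\le-\frac{c_1m}{6K^2},$$

so (b) holds with $c_2=c_1/6$.

*Proof of (c).* Let $Y=\phi\sum_i\|w_i\|^2$. Then

$$(1+Y)^{-1}AA^H\preceq A_+A_+^H\preceq AA^H .$$

Together with (13), this bounds the change of each logarithm by $Y$. Since $\sum_i\operatorname{tr}S_i=n$, we have $\mathbb E(\sum_i\|w_i\|^2)^2\le2n^2$. Finally, $f\le1$ and (14) give $\mathbb EY^2\le200N^2$. □

## References

[1] P. Wang, J. Fang, B. Ma, B. Wang, and G. Leus, "Low-rank covariance matrix recovery from rank-one measurements: An analytical solution," *IEEE Signal Process. Lett.*, vol. 32, pp. 2674–2678, 2025.

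[2] Y. Chen, Y. Chi, and A. J. Goldsmith, "Exact and stable covariance estimation from quadratic sampling via convex programming," *IEEE Trans. Inf. Theory*, vol. 61, no. 7, 2015.

[3] R. Kueng, H. Rauhut, and U. Terstiege, "Low rank matrix recovery from rank one measurements," *Appl. Comput. Harmon. Anal.*, vol. 42, no. 1, pp. 88–116, 2017.

[4] Y. Noam and A. J. Goldsmith, "The one-bit null space learning algorithm and its convergence," *IEEE Trans. Signal Process.*, vol. 61, no. 24, 2013.

[5] M. Azizyan, A. Krishnamurthy, and A. Singh, "Extreme compressive sampling for covariance estimation," *IEEE Trans. Inf. Theory*, vol. 64, no. 12, 2018.

[6] G. Ongie, D. Hong, D. Zhang, and L. Balzano, "Enhanced online subspace estimation via adaptive sensing," in *Proc. Asilomar Conf. Signals, Syst., Comput.*, 2017.

[7] A. Saad-Falcon, B. Ancelin, and J. Romberg, "Global convergence of adaptive sensing for principal eigenvector estimation," 2025, *arXiv:2505.10882*.

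[8] M. Blanchard, D. Ostrovskii, and A. Saha, "Bandit PCA with minimax optimal regret," 2026, *arXiv:2607.10936*.

[9] M. Jebalia, A. Auger, and N. Hansen, "Log-linear convergence and divergence of the scale-invariant (1+1)-ES in noisy environments," *Algorithmica*, vol. 59, 2011.

[10] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

[11] T. Glasmachers and O. Krause, "The Hessian estimation evolution strategy," in *Proc. Parallel Problem Solving from Nature*, 2020.

[12] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[13] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, no. 2, 2020.

[14] P. J. Forrester, *Log-Gases and Random Matrices*. Princeton Univ. Press, 2010.
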